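# On linearization of the Li–Vuong deconvolution estimators: an elementary proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurisu and Otsu (2022) used intermediate Gaussian approximations to obtain linear representations and uniform rates for the Li–Vuong density estimators. This paper gives a short proof of a linearization theorem from Plancherel's identity and fourth moments. It requires an integrable latent characteristic function and two explicit conditions on the bandwidth. With kernel conditions that control the bias, it recovers their supersmooth and mixed results when the larger supersmoothness exponent is at least one. For exponents in $(0,1)$ we need an additional bandwidth restriction. Their ordinary smooth representation cannot be proved as stated: for Laplace variables it is false at every bandwidth it allows. We prove a corrected version for larger bandwidths. For kernels of sufficient order, their ordinary smooth rate holds if $n^{-1/2}h^{-\beta_X-\beta_\epsilon-1/2}=o(\log\log n)$, where $\beta_X,\beta_\epsilon$ are the smoothness indices. Within their bandwidth range, this condition is necessary in the Laplace model.

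## 1. Introduction

This paper revisits the linearization of deconvolution estimators built from two noisy measurements of a latent variable. Li and Vuong (1998) introduced these estimators, using the identity of Kotlarski (1967). Uniform rates were later studied by Bonhomme and Robin (2010), Kurisu and Otsu (2022a), and Chen and Zhang (2024). The main results of Kurisu and Otsu (2022b, hereafter KO) are linear representations (their Lemmas 1–3) and the resulting rates (their Theorems 1–2). Their argument uses VC-type classes, entropy integrals, and two applications of the Gaussian coupling of Chernozhukov, Chetverikov and Kato (2016).

None of these tools is needed. The relative error of the estimated characteristic function is exactly $\exp\int_0^u B/(1+A)$, where $A$ and $B$ are centered sample means. Plancherel's identity bounds $\int B$, and the Cauchy–Schwarz inequality bounds the remaining part of the exponent. This gives one theorem (Theorem 1) for both estimators, with no distinction between smoothness classes. Its entire proof is Section A.1.

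We do not prove all of KO's statements at their stated strength, because some of them are false. With kernel conditions that control the bias, the outcome is as follows.

- **Supersmooth and mixed cases, larger exponent at least one.** KO's representations and rates hold under their bandwidth conditions, with a smaller stochastic error (Corollary 2 and Theorem 3 (ii)).
- **Ordinary smooth case.** KO's Lemma 1 and Theorem 1 (i) are false (Theorem 2). The representation holds for larger bandwidths after recentering (Corollary 1). The rate holds under a bandwidth condition that cannot be weakened in the Laplace model (Theorem 3 (i)).
- **Larger exponent in $(0,1)$.** We obtain KO's conclusions under one additional bandwidth condition. We do not settle whether it can be removed.

The closest earlier argument is that of Comte and Kappus (2015), who bound the $L_2$-risk of a truncated estimator. The idea of controlling the exponent by $n^{-1}\int_0^u|\psi|^{-2}$, where $\psi$ is the characteristic function of one measurement, is theirs. Here we make the control uniform in $u$, which removes the truncation and gives a quadratic remainder. The dyadic argument used for this is Kolmogorov's, and the test function in the counterexample is the construction of Ingham (1934).

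Section 2 states the linearization results and the counterexample. Section 3 treats convergence rates and confidence bands. All proofs are in the Appendix. References to KO follow the numbering of their manuscript, which we have not compared with the typeset journal version.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the model and the kernel. We write $a\sim b$ if $a\lesssim b\lesssim a$, and $a\ll b$ if $a/b\to0$. For functions, $\|f\|_\infty=\sup_{t\in\mathbb R}|f(t)|$. For random variables and finite $q$, $\|Z\|_q=(E|Z|^q)^{1/q}$. The letter $U$ stands for either $X$ or $\epsilon$, and $V$ for the other one.

## 2. Linearization results

### 2.1. Setup and estimators

We observe $n$ independent copies $(Y_{1,j},Y_{2,j})$ of
$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2 .$$

**Assumption M.** *The variables $X,\epsilon_1,\epsilon_2$ are independent, and $\epsilon_1,\epsilon_2$ are distributed as $\epsilon$. The densities $f_X,f_\epsilon$ are square integrable, and the characteristic functions $\varphi_X,\varphi_\epsilon$ have no zeros. Also $E\epsilon=0$ and $EY_1^4<\infty$.*

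Let $\psi(v)=Ee^{ivY_2}$ and $\psi_1(v)=iE[Y_1e^{ivY_2}]$, with sample analogues $\hat\psi$ and $\hat\psi_1$. Then $\psi=\varphi_X\varphi_\epsilon$ and $a:=\psi_1/\psi=\varphi_X'/\varphi_X$. For a bandwidth $h\to0$, put $T=1/h$. The estimators are
$$\hat\varphi_X(u)=\exp\int_0^u\frac{\hat\psi_1}{\hat\psi},\qquad \hat\varphi_\epsilon=\frac{\hat\psi}{\hat\varphi_X},\qquad \hat f_U(t)=\frac1{2\pi}\int e^{-iut}\hat\varphi_U(u)\varphi_K(hu)\,du .$$
They may be defined arbitrarily if $\hat\psi$ has a zero in $[-T,T]$.

**Assumption K.** *The function $\varphi_K$ is bounded, continuous on $(-1,1)$, and zero outside $[-1,1]$. For some $p\ge2$, $|1-\varphi_K(u)|\lesssim|u|^p$.*

This covers KO's kernels of order $p$ and the sinc kernel. Write
$$\mathcal I_U[g](t)=\frac1{2\pi}\int e^{-iut}\varphi_U(u)g(u)\varphi_K(hu)\,du,\qquad \tilde f_U=\mathcal I_U[1].$$
Thus $\tilde f_U$ is the kernel-smoothed density.

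### 2.2. General case

Let $A$ and $B$ be the sample means of the centered variables
$$A_j(v)=\frac{e^{ivY_{2,j}}}{\psi(v)}-1,\qquad B_j(v)=\frac{\{iY_{1,j}-a(v)\}e^{ivY_{2,j}}}{\psi(v)} .$$
Define
$$D(u)=\int_0^uB,\qquad \Lambda_X=D,\qquad \Lambda_\epsilon=A-D .$$
Then $\mathcal I_U[\Lambda_U](t)$ is an average of centered i.i.d. terms. For $u\ge0$, let
$$w(u)=\max_{0\le v\le u}\frac{1+|a(v)|}{|\psi(v)|},\qquad \sigma_n^2(u)=\frac1n\Big\{w(u)^2+\int_0^uw^2\Big\},\qquad \eta_n=\frac{w(T)}{\sqrt n}.$$

**Theorem 1.** *[Linearization] Suppose Assumptions M and K hold and $\varphi_X$ is integrable. If $\eta_n\to0$ and $\sigma_n(T)=O(1)$, then for $U\in\{X,\epsilon\}$,*
$$\big\|\hat f_U-\tilde f_U-\mathcal I_U[\Lambda_U]\big\|_\infty=O_p\Big(\int_0^T|\varphi_U|\sigma_n^2\Big),\qquad \big\|\mathcal I_U[\Lambda_U]\big\|_\infty=O_p\Big(\int_0^T|\varphi_U|\sigma_n\Big).$$

We specialize this to KO's smoothness classes. Each of the following assumptions concerns one variable $U$ and all large $u$.

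**Assumption OS.** *$|\varphi_U(u)|\sim u^{-\beta_U}$ with $\beta_U>1$. If $U=X$, also $|a(u)|\lesssim u^{-\delta}$ for some $\delta\in(0,1]$.*

**Assumption SS.** *$|\varphi_U(u)|\sim u^{\beta_U}\exp(-u^{\rho_U}/\mu_U)$ with $\beta_U\in\mathbb R$, $\mu_U>0$, $\rho_X>0$ and $\rho_\epsilon\ge0$. If $U=X$, also $|a(u)|\lesssim u^{\delta_1}$ for some $\delta_1>0$.*

KO's lower bounds on $|a|$ are not needed. Put $\rho_U=0$ if $U$ satisfies OS. Put $d=0$ if $X$ satisfies OS, and $d=\delta_1$ if $X$ satisfies SS. Define
$$\kappa=1\wedge(\rho_X\vee\rho_\epsilon),\qquad s_n=\frac{h^{-d-(1-\kappa)/2}}{\sqrt n\,|\psi(1/h)|},\qquad r_U=\frac{h^{-d-3/2}}{\sqrt n\,|\varphi_V(1/h)|}.$$
Up to constants and logarithmic factors, $r_U$ is the stochastic order in each of KO's statements.

Their linear terms are parts of ours. Split $D=D_1-D_2$, where
$$D_1(u)=\int_0^u\frac{\hat\psi_1-\psi_1}{\psi},\qquad D_2(u)=\int_0^uaA .$$
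The centered averages of the summands in KO's displays (5), (6), (8) and (9) are
$$(\mathcal L_X,\mathcal L_\epsilon)=\begin{cases}(\mathcal I_X[D_1],\ \mathcal I_\epsilon[A-D_1])&\text{if $X$ satisfies OS},\\ (\mathcal I_X[D_2],\ -\mathcal I_\epsilon[D_2])&\text{if $X$ satisfies SS}.\end{cases}$$

The next assumption is used only to replace $\tilde f_U$ by $f_U$.

**Assumption B.** *If $U$ satisfies OS, then $p>\beta_U-1$. If $U$ satisfies SS, then $\varphi_U$ is integrable and $\varphi_K=1$ on $[-c,c]$ for some $c\in(0,1]$.*

It gives $\|\tilde f_U-f_U\|_\infty\lesssim b_U$, where
$$b_U=h^{\beta_U-1}\ \text{ under OS},\qquad b_U=h^{\rho_U-\beta_U-1}\exp\{-(c/h)^{\rho_U}/\mu_U\}\ \text{ under SS}.$$

**Remark 1.** KO impose the flat-top condition but not the other two parts of Assumption B. Some such conditions are unavoidable. If $\varphi_U>0$ and $\varphi_K(u)=(1-u^2)_+^5$, the bias at zero is at least of order $h^2$, however large $\beta_U$ is. Integrability is automatic unless $U=\epsilon$ and $\rho_\epsilon=0$, in which case $f_\epsilon$ may otherwise be unbounded.

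### 2.3. Ordinary smooth case

Here both variables satisfy OS. With $\beta=\beta_X+\beta_\epsilon$,
$$s_n\sim n^{-1/2}h^{-\beta-1/2},\qquad r_U\sim n^{-1/2}h^{-\beta_V-3/2}\sim s_nh^{\beta_U-1}.$$

**Corollary 1.** *Suppose Assumptions M and K hold and both variables satisfy OS. If $s_n=O(1)$, then*
$$\|\hat f_U-\tilde f_U-\mathcal L_U\|_\infty=O_p\big((s_n+h^\delta)\,r_U\big).$$
*In particular, this is $o_p(r_U(\log n)^{-1/2})$ if $(s_n^2+h^{2\delta})\log n\to0$.*

KO's Lemma 1 asserts the remainder $o_p(r_U(\log n)^{-1/2})$ on compact sets, with $f_U$ in place of $\tilde f_U$. To make the bias negligible it assumes $h\ll(n\log n)^{-1/(2\beta+1)}$, that is, $s_n^2\gg\log n$. In that range the exponent is too large for the exponential to be linearized.

**Theorem 2.** *[Counterexample] Let $X,\epsilon_1,\epsilon_2$ be independent with density $e^{-|x|}/2$, and let Assumption K hold. Suppose that $s_n\sim n^{-1/2}h^{-9/2}\to\infty$ and $nh^8\gg\log n$. Then for $U\in\{X,\epsilon\}$ and every $M>0$,*
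$$\liminf_{n\to\infty}\Pr\Big\{\sup_{|t|\le1}|\hat f_U(t)-f_U(t)|\ge he^{Ms_n}\Big\}>0 .$$
*The same holds with $\tilde f_U$ in place of $f_U$.*

**Remark 2.** This model satisfies KO's Assumptions M and OS with $\beta_X=\beta_\epsilon=2$ and $\delta=1$. Their Lemma 1 then allows the bandwidths
$$(n/\log^3n)^{-1/8}\ll h\ll(n\log n)^{-1/9},$$
and Theorem 2 covers all of them. Since $\|\mathcal L_U\|_\infty=O_p(r_U)=O_p(hs_n)$ for any bandwidth, by (10) below, the lemma would give an error of order $O_p(hs_n)$. Theorem 2 contradicts this. For example, $h=n^{-2/17}$ is allowed, and then the error exceeds $\exp(n^{1/34})$ with probability bounded away from zero.

**Remark 3.** The faulty step is KO's display (14), which bounds $\varphi_XD_1$ by $O_p(n^{-1/2}h^{-\beta_\epsilon}\sqrt{\log n})$. Step 2 of Section A.3, with $Y_1$ in place of $W$, shows that in the Laplace model it fluctuates on the larger scale $n^{-1/2}h^{-\beta_\epsilon-1/2}$.

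### 2.4. Supersmooth and mixed cases

KO's Lemmas 2–3 and the corresponding rate theorems assume
$$\sqrt{(\log h^{-1})^3/n}\ll h^d|\psi(1/h)|.\tag{1}$$
The lemmas also assume an undersmoothing condition which, for every value of their parameter $q\ge1$, implies
$$b_U\ll r_U(\log h^{-1})^{-1/2}.\tag{2}$$
Some conditions in their parts (a-ii) and (b-ii) contain the exponent $\rho$ of an ordinary smooth density, which is undefined. We read those conditions as (1) and (2).

**Corollary 2.** *Suppose Assumptions M and K hold, each variable satisfies OS or SS, and $\kappa>0$. Assume (1). If $\kappa<1$, assume also $s_n=O(1)$. Then*
$$\|\hat f_U-\tilde f_U-\mathcal I_U[\Lambda_U]\|_\infty=O_p(s_nh^{\kappa/2}r_U),\qquad \|\hat f_U-\tilde f_U\|_\infty=O_p(h^{\kappa/2}r_U).$$
*If Assumption B and (2) also hold, then*
$$\|\hat f_U-f_U-\mathcal L_U\|_\infty=o_p\big(r_U(\log h^{-1})^{-1/2}\big).$$

**Remark 4.** The last display is the conclusion of KO's Lemmas 2 and 3, now uniform on $\mathbb R$. It holds because $\mathcal L_U$ is itself smaller than the stated remainder. The first-order term is $\mathcal I_U[\Lambda_U]$, in which $D_2$ has the opposite sign to that in KO.

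## 3. Applications

### 3.1. Convergence rates

**Theorem 3.** *Suppose Assumptions M and K hold, and Assumption B holds for $U$.*

**(i)** *Let both variables satisfy OS. If $s_n=O(1)$, then $\|\hat f_U-f_U\|_\infty=O_p(h^{\beta_U-1})$. If $s_n=o(\log\log n)$, then*
$$\|\hat f_U-f_U\|_\infty=O_p\big(n^{-1/2}h^{-\beta_V-3/2}(\log n)^{1/2}+h^{\beta_U-1}\big).\tag{3}$$
*Conversely, in the Laplace model with $nh^8\gg\log n$, the bound (3) fails on $[-1,1]$ unless $s_n=o(\log\log n)$.*

**(ii)** *Let each variable satisfy OS or SS, with $\kappa>0$. Assume (1), and also $s_n=O(1)$ if $\kappa<1$. Then $\|\hat f_U-f_U\|_\infty=O_p(h^{\kappa/2}r_U+b_U)$.*

**Remark 5.** The bound (3) is that of KO's Theorem 1 (i). The choice $h\sim n^{-1/(2\beta+1)}$ gives the rate $n^{-(\beta_U-1)/(2\beta+1)}$, which is their Corollary 1 (i) without the logarithm. In Part (ii), $h^{\kappa/2}$ replaces the factor $(\log h^{-1})^{1/2}$ of their Theorems 1 (ii) and 2.

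### 3.2. Confidence bands for density functions

KO center their bands at the full-sample estimator $\hat f_U$ and scale them by $m^{-1/2}$, where $m<n$ is a subsample size. For a compact set $\mathcal T$, let $\omega_U^2(t)=n\operatorname{Var}\mathcal L_U(t)$ and $\underline\omega=\inf_{\mathcal T}\omega_U$. The conditions on $m$ and $\hat\omega_U$ below follow from their Assumption OSB.

**Proposition 1.** *Suppose Assumptions M, K and B hold and both variables satisfy OS. Suppose that*
$$mh^{2\beta}\to\infty,\qquad \sqrt m\,h^{\beta_U-1}\ll\underline\omega,\qquad \sqrt{m/n}\,h^{-\beta_V-2}\ll\underline\omega,\qquad \sup_{\mathcal T}|\hat\omega_U/\omega_U-1|=o_p(1).$$
*Then $\sqrt m\sup_{\mathcal T}|\hat f_U-f_U|/\hat\omega_U=o_p(1)$.*

With KO's subsample variance estimator, the studentized multiplier statistic at a single point is conditionally standard normal. Their critical value is therefore bounded away from zero. Under the conditions of Proposition 1, their bands thus cover $f_U$ with probability tending to one, rather than to the nominal level.

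## Appendix A. Proofs

**Notation.** The functions $g$ to which we apply $\mathcal I_U$ satisfy $g(-u)=\overline{g(u)}$, so
$$\|\mathcal I_U[g]\|_\infty\lesssim\int_0^T|\varphi_U||g| .$$
Unmarked suprema are over $u\in[0,T]$, and $\sigma=\sigma_n(T)$.

We use two elementary facts. First, expanding the fourth power shows that the mean $\bar\xi$ of $n$ centered i.i.d. complex variables satisfies
$$E|\bar\xi|^4\le3n^{-2}(E|\xi_1|^2)^2+n^{-3}E|\xi_1|^4.\tag{4}$$
Second, let $Z$ be a continuous process on $[x,y]$ with $E|Z(u)-Z(u')|^4\le(F(u)-F(u'))^2$ for a continuous increasing function $F$. Then
$$E\sup_{x\le u\le y}|Z(u)-Z(x)|^4\lesssim(F(y)-F(x))^2.\tag{5}$$
To see this, cut $[x,y]$ into $2^k$ intervals with equal $F$-increments. The largest of the corresponding increments of $Z$ has $L_4$-norm at most $2^{-k/4}(F(y)-F(x))^{1/2}$. Summing over $k$ gives (5).

### A.1. Proof of Theorem 1

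**Step 1: Plancherel's identity.** The measure $E[(1+Y_1^2);\,Y_2\in dy]$ has density $\gamma*f_\epsilon$, where $\gamma(x)=(1+E\epsilon^2+x^2)f_X(x)$. Since $f_X$ is bounded and $EX^4<\infty$, the function $\gamma$ is square integrable. So is $f_\epsilon$, and hence $\gamma*f_\epsilon$ is bounded. Therefore, for bounded $g$ with compact support,
$$E\Big[(1+Y_1^2)\Big|\int g(v)e^{ivY_2}dv\Big|^2\Big]\lesssim\int|g|^2.\tag{6}$$
Apply (6) with $g=1/\psi$ and $g=a/\psi$ on $[0,u]$. Apply (4), noting that $|A_j|\le2w$ and $|B_j|\le(1+|Y_{1,j}|)w$. This gives
$$\|D_1(u)\|_2+\|D_2(u)\|_2\lesssim\sigma_n(u),\qquad \|A(u)\|_4+\|B(u)\|_4\lesssim n^{-1/2}w(u)\le\sigma_n(u).\tag{7}$$
The bound on $\mathcal I_U[\Lambda_U]$ follows.

**Step 2: Two suprema.** Let $Z=\hat\psi-\psi$. By (4), $\|Z(v)\|_4+\|Z'(v)\|_4\lesssim n^{-1/2}$. Integrating $(|Z|^4)'$ from $u$ to $T$ and using the monotonicity of $w$,
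$$|A(u)|^4\le w(u)^4|Z(u)|^4\le w(T)^4|Z(T)|^4+4\int_0^Tw^4|Z|^3|Z'| .$$
By Hölder's inequality, the right side has expectation $\lesssim\eta_n^2\sigma^2$.

Next let $I=[u',u]\subset[0,T]$ and $\xi_j=\int_IB_j$. By (6), $E|\xi_j|^2\lesssim\int_Iw^2$. By the Cauchy–Schwarz inequality, $E|\xi_j|^4\lesssim(T\int_Iw^2)^2$. Also $T\le w(T)\int_0^T|\psi|\lesssim w(T)$, so $T^2/n\lesssim\eta_n^2$. Hence (4) gives
$$E|D(u)-D(u')|^4\lesssim(1+\eta_n^2)\Big(\frac1n\int_Iw^2\Big)^2 .$$
Applying (5), we have shown
$$E\sup|A|^4\lesssim\eta_n^2\sigma^2,\qquad E\sup|D|^4\lesssim(1+\eta_n^2)\sigma^4.\tag{8}$$

**Step 3: Expansion.** By (8), the event $\{\sup|A|\le1/2\}$ has probability tending to one. On it, $\hat\psi_1/\hat\psi-a=B/(1+A)$, and so
$$\frac{\hat\varphi_X}{\varphi_X}=e^{\Delta},\qquad \frac{\hat\varphi_\epsilon}{\varphi_\epsilon}=(1+A)e^{-\Delta},\qquad \Delta(u)=\int_0^u\frac B{1+A}.\tag{9}$$
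Put $Q(u)=\int_0^u|AB|$. Then $|\Delta-D|\le2Q$, and $EQ(u)\lesssim\sigma_n^2(u)$ by (7). Together with (8), this gives $Q(T)=O_p(1)$ and $\sup|\Delta|=O_p(1)$.

Since $|e^z-1|\le|z|e^{|z|}$ and $|e^z-1-z|\le|z|^2e^{|z|}$,
$$\Big|\frac{\hat\varphi_U}{\varphi_U}-1-\Lambda_U\Big|\le2Q+e^{|\Delta|}(|\Delta|^2+|A||\Delta|)\lesssim e^{\sup|\Delta|}(1+Q(T))\cdot\big(Q+|A|^2+|D|^2\big).$$
The factor before the dot is $O_p(1)$ and does not depend on $u$. The factor after it has expectation $\lesssim\sigma_n^2(u)$. Multiply by $|\varphi_U|$, integrate over $[0,T]$, and apply Markov's inequality. ∎

### A.2. Proofs of Corollaries 1 and 2

Under OS or SS, $\varphi_X$ is integrable. Each $|\varphi_U|$ is comparable on $[0,\infty)$ to a decreasing function; when $\rho_\epsilon=0$ under SS, this uses $\varphi_\epsilon(u)\to0$. Hence $w(u)\lesssim(1+u)^d/|\psi(u)|$.

With $\rho=\rho_X\vee\rho_\epsilon$, we have $\int_0^uw^2\lesssim(1+u)^{2d+1-\rho}/|\psi(u)|^2$. This follows from monotonicity if $\rho=0$, and from l'Hôpital's rule if $\rho>0$. Thus
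$$\sigma_n(u)\lesssim n^{-1/2}(1+u)^{d+(1-\kappa)/2}/|\psi(u)| .$$
Consequently $\sigma\lesssim s_n$ and $\eta_n\lesssim h^{(1-\kappa)/2}s_n$. By (7) and Minkowski's inequality, for any bandwidth and $g\in\{A,D_1,D_2\}$,
$$\big(E\|\mathcal I_U[g]\|_\infty^2\big)^{1/2}\lesssim\int_0^T|\varphi_U|\sigma_n\lesssim h^{\kappa/2}r_U,\qquad \int_0^T|\varphi_U|\sigma_n^2\lesssim s_nh^{\kappa/2}r_U.\tag{10}$$

The bias is at most a constant times $\int|\varphi_U(u)||1-\varphi_K(hu)|\,du$. Under Assumption B, this is $\lesssim\int_0^\infty|\varphi_U(u)|(1\wedge(hu)^p)\,du\lesssim b_U$ in the OS case, and $\lesssim\int_{cT}^\infty|\varphi_U|\lesssim b_U$ in the SS case.

*Proof of Corollary 1.* Here $\kappa=0$ and $\eta_n\lesssim h^{1/2}s_n\to0$. Theorem 1 and (10) give the remainder $O_p(s_nr_U)$ with the linear term $\mathcal I_U[\Lambda_U]$. This term differs from $\mathcal L_U$ by $\pm\mathcal I_U[D_2]$. By (6), $\|D_2(u)\|_2\lesssim n^{-1/2}(1+u)^{\beta+1/2-\delta}$, so $\|\mathcal I_U[D_2]\|_\infty=O_p(h^\delta r_U)$. ∎

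*Proof of Corollary 2.* Condition (1) gives $\eta_n\to0$, and also $s_n\to0$ if $\kappa=1$. Theorem 1 and (10) give the first two claims. By (10), $\|\mathcal L_U\|_\infty=O_p(h^{\kappa/2}r_U)$. The last claim follows from (2) and $h^{\kappa/2}\ll(\log h^{-1})^{-1/2}$. ∎

### A.3. Proof of Theorem 2

Write $\varphi(u)=(1+u^2)^{-1}$ and $s=s_n$. Then $\psi=\varphi^2$, $s\to\infty$, and $s^2/T\sim T^8/n\to0$. The bias is $O(h)$ and $M$ is arbitrary, so it suffices to treat $\hat f_U-\tilde f_U$.

**Step 1: An exact formula.** Let $W=Y_1-Y_2/2=(X-\epsilon_2)/2+\epsilon_1$. Exchanging $X$ with $\epsilon_2$ and changing the sign of $\epsilon_1$ shows that $(W,Y_2)$ and $(-W,Y_2)$ have the same law. So, given $\mathcal G=\sigma(Y_{2,j},|W_j|:j\le n)$, the signs of the $W_j$ are independent and symmetric.

The function
$$\Gamma(v)=E[W^2e^{ivY_2}]=2\varphi^2+\tfrac12(\varphi'^2-\varphi\varphi'')$$
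is integrable, and its sample analogue satisfies $E\int_{-T}^T|\hat\Gamma-\Gamma|\lesssim T/\sqrt n\to0$.

Apply Hoeffding's inequality on a grid of mesh $1/n$, and note that $\hat\psi-\psi$ has Lipschitz constant $O_p(1)$. This gives $\sup|A|=O_p(T^4\sqrt{\log n/n})=o_p(1)$. Hence there are numbers $\varepsilon_n\to0$ in $(0,1/2]$ and a constant $C_0$ such that the $\mathcal G$-measurable event
$$\Omega_n=\Big\{\sup|A|\le\varepsilon_n,\ \int_{-T}^T|\hat\Gamma|\le C_0\Big\}$$
has probability tending to one. We work on $\Omega_n$.

For a bounded $\mathcal G$-measurable function $g$ supported in $[0,T]$, put
$$S(g)=\frac in\sum_jW_j\int g(v)e^{ivY_{2,j}}dv,\qquad N(u)=S(1_{[0,u]}/\hat\psi).$$
Since $\hat\psi_1=\hat\psi'/2+(i/n)\sum_jW_je^{ivY_{2,j}}$,
$$\hat\varphi_X=\varphi(1+A)^{1/2}e^{N},\qquad \hat\varphi_\epsilon=\varphi(1+A)^{1/2}e^{-N}.\tag{11}$$
We treat $U=X$. For $U=\epsilon$, replace $N$ by $-N$.

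Given $\mathcal G$, $S(g)$ is a Rademacher sum with variance
$$\frac1n\iint g(v)\overline{g(v')}\,\hat\Gamma(v-v')\,dv\,dv'\le\frac{C_0}n\int|g|^2 .$$
Its fourth moment is at most three times the square of its variance, so
$$E[|S(g)|^4\mid\mathcal G]\lesssim\Big(\frac1n\int|g|^2\Big)^2,\qquad E[|N(u)-N(u')|^4\mid\mathcal G]\lesssim\Big(\frac{s^2|u-u'|}T\Big)^2.\tag{12}$$
By (5), $\sup|N|=O_p(s)$.

Let $G(u)=\{\hat\varphi_X(u)-\varphi(u)\}\varphi_K(hu)$, the Fourier transform of $\hat f_X-\tilde f_X$. By (7) and (12), $|A(u)|+|N(u)|$ has expectation $\lesssim n^{-1/2}(1+u)^{9/2}$ on $\Omega_n$. Thus (11) gives
$$\int|G|\lesssim e^{\sup|N|}\int_0^T\varphi\,(|A|+|N|)=e^{O_p(s)}O_p(hs)\le he^{O_p(s)}.\tag{13}$$

**Step 2: The exponent is large at one frequency.** Fix $\theta\in(0,1/2)$ with $\varphi_K(\theta)\ne0$, and let $u_0=\theta T$. Since $|1/\hat\psi-1/\psi|\le2\varepsilon_n/\psi$, (12) gives
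$$\operatorname{Re}N(u_0)=-\frac1n\sum_jW_jJ(Y_{2,j})+o_p(s),\qquad J(y)=\int_0^{u_0}\sin(vy)(1+v^2)^2dv .$$
The summands are centered and i.i.d.

For $y\in[1/u_0,2/u_0]$, the integrand of $J$ is nonnegative, and $\sin(vy)\ge\sin(1/2)$ when $v\ge u_0/2$. Hence $J(y)\gtrsim T^5$ on this interval, which has probability $\gtrsim1/T$ under the law of $Y_2$. Also $E[W^2\mid Y_2]\ge E\epsilon_1^2=2$. So the average has variance $\gtrsim T^9/n\sim s^2$.

Since $|J|\lesssim T^5$, Lyapunov's fourth-moment ratio is $\lesssim n^{-3}T^{20}/s^4\sim T^2/n\to0$. The central limit theorem now gives
$$\liminf_n\Pr\{\operatorname{Re}N(u_0)\ge M's\}>0\quad\text{for every }M'>0,\tag{14}$$
and likewise for $-N$.

**Step 3: Localization to $[-1,1]$.** Let $\chi$ be the density of $\sum_{j\ge1}j^{-5/4}\zeta_j/5$, with $\zeta_j$ independent and uniform on $[-1,1]$, multiplied by a constant so that $\chi(0)=1$. This is possible because the density is even and log-concave. It is supported in $[-1,1]$.

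The function $k(x)=(2\pi)^{-1}\int e^{-ixt}\chi(t)\,dt$ is a constant times the product of the factors $\sin(x_j)/x_j$, where $x_j=j^{-5/4}x/5$. At least $\lfloor(|x|/5e)^{4/5}\rfloor$ of these factors have modulus at most $1/e$. Hence $|k(x)|\lesssim e^{-|x|^{3/4}}$, and $\int k=\chi(0)=1$.

Put $\ell=1\vee(T/s^3)$ and $R=u_0/(2\ell)$. Then $\ell/T\to0$, $R\gtrsim s^2$, and $\lambda:=s^2\ell/T\to0$. By Fubini's theorem and $\ell\ge1$,
$$\Big|\int k(x)G(u_0+\ell x)\,dx\Big|=\Big|\int(\hat f_X-\tilde f_X)(t)e^{iu_0t}\chi(\ell t)\,dt\Big|\lesssim\frac1\ell\sup_{|t|\le1}|\hat f_X-\tilde f_X|.\tag{15}$$
By (13) and $R^{3/4}\gtrsim s^{3/2}$, the region $|x|>R$ contributes at most a constant times $\ell^{-1}e^{-R^{3/4}}he^{O_p(s)}=o_p(h/\ell)$ to the first integral.

For the region $|x|\le R$, set
$$\Xi=\sup_{|x|\le R}\frac{|N(u_0+\ell x)-N(u_0)|}{(1+|x|)^{2/3}} .$$
Applying (5) and (12) on $|x|\le2^j\wedge R$ gives $E[\Xi^4\mid\mathcal G]\lesssim\sum_{j\ge0}2^{-8j/3}4^j\lambda^2$. So $\Xi=o_p(1)$. When $\Xi\le1$,
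$$|e^{N(u_0+\ell x)-N(u_0)}-1|\le\Xi\,(1+|x|)^{2/3}e^{(1+|x|)^{2/3}},$$
and the function multiplying $\Xi$ is integrable against $|k|$.

Moreover, $\varphi_K(\theta+\ell x/T)\,\varphi(u_0+\ell x)/\varphi(u_0)$ is uniformly bounded on $|x|\le R$ and tends to $\varphi_K(\theta)$ for each fixed $x$. By (11), $\sup|A|\le\varepsilon_n$, and dominated convergence,
$$\int_{|x|\le R}k(x)G(u_0+\ell x)\,dx=\varphi(u_0)\big[\{\varphi_K(\theta)+o_p(1)\}e^{N(u_0)}+O(1)\big].$$

Finally, $\ell\varphi(u_0)\gtrsim hs^{-3}$. Consider the event in (14) with $M'=M+1$. Outside a set whose probability tends to zero, (15) gives on this event
$$\sup_{|t|\le1}|\hat f_X-\tilde f_X|\gtrsim hs^{-3}e^{(M+1)s}\gg he^{Ms}.\qquad∎$$

### A.4. Proof of Theorem 3

Part (ii) and the first claim of Part (i) follow from Theorem 1, (10) and the bias bound.

For the converse in Part (i), pass to a subsequence on which $s_n\ge c_0\log\log n$ for some $c_0>0$. The proof of Theorem 2 applies along it. For large $M$ we have $e^{Ms_n}\gg s_n\sqrt{\log n}$, which contradicts (3).

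It remains to prove (3) when $s_n=o(\log\log n)$. Since $s_n\ge1$ forces $h\lesssim n^{-1/(2\beta+1)}$, we have $hs_n^k\to0$ for every $k\ge0$. In particular $\eta_n\to0$, and (8) gives $\sup|A|=O_p(h^{1/4}s_n)=o_p(1)$. Thus (9) is available, and
$$\Delta=D-P+\int_0^u\frac{A^2B}{1+A},\qquad P(u)=\int_0^uAB .$$
On $\{\sup|A|\le1/2\}$, the last integral in the first formula is bounded by $2Q(T)\sup|A|=O_p(h^{1/4}s_n^3)=o_p(1)$.

Write $P(u)=n^{-2}\sum_{j,k}H_{jk}$ with $H_{jk}=\int_0^uA_jB_k$. For $j\ne k$, $H_{jk}$ is centered given either observation. Hence terms with different unordered index pairs are uncorrelated. Conditioning on observation $k$ and applying (6) gives $E|H_{jk}|^2\lesssim\int_0^Tw^4$. So the off-diagonal part of $P(u)$ has $L_2$-norm $\lesssim\eta_n\sigma$.

On the diagonal,
$$E[A_j(v)B_j(v)]=\{a(2v)-a(v)\}\,\psi(2v)/\psi(v)^2,\qquad \|A_j(v)B_j(v)\|_2\lesssim w(v)^2,$$
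and $a$ is bounded under OS. So the diagonal part has $L_1$-norm
$$\lesssim\eta_n^2\int_0^T\{|\psi(2v)|+n^{-1/2}\}\,dv\lesssim\eta_n^2 .$$
Thus $E|P(u)|\lesssim\eta_n\sigma$. Integrating $(|P|^{3/2})'$ and using (7),
$$E\sup|P|^{3/2}\le\frac32\int_0^T(E|P|)^{1/2}\|AB\|_2\lesssim(\eta_n\sigma)^{1/2}\sigma^2\lesssim h^{1/4}s_n^3\to0 .$$

With (8), this shows $\sup|\Delta|=O_p(s_n)+o_p(1)=o_p(\log\log n)$. By (9),
$$|\hat\varphi_U/\varphi_U-1|\le e^{|\Delta|}(|A|+|D|+2Q).$$
Therefore (7) and (10) give
$$\|\hat f_U-\tilde f_U\|_\infty=e^{o_p(\log\log n)}\,O_p((1+s_n)r_U)=o_p(r_U\sqrt{\log n}).$$
Adding the bias proves (3). ∎

### A.5. Proof of Proposition 1

By (10), $\underline\omega\lesssim\sqrt n\,r_U\sim h^{-\beta_V-3/2}$. The third condition then gives $m/(nh)\to0$, so
$$s_n^2\sim\frac1{mh^{2\beta}}\cdot\frac m{nh}\to0 .$$
By Theorem 3 (i), $\|\hat f_U-f_U\|_\infty=O_p(h^{\beta_U-1})$. The second and fourth conditions complete the proof. ∎

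## References

[1] Bonhomme, S. and J.-M. Robin (2010) Generalized non-parametric deconvolution with an application to earnings dynamics, *Review of Economic Studies*, 77, 491–533.

[2] Chen, L. and M. Zhang (2024) Faster uniform convergence rates for deconvolution estimators from repeated measurements, *Econometric Theory*, published online.

[3] Chernozhukov, V., Chetverikov, D. and K. Kato (2016) Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings, *Stochastic Processes and their Applications*, 126, 3632–3651.

[4] Comte, F. and J. Kappus (2015) Density deconvolution from repeated measurements without symmetry assumption on the errors, *Journal of Multivariate Analysis*, 140, 31–46.

[5] Ingham, A. E. (1934) A note on Fourier transforms, *Journal of the London Mathematical Society*, 9, 29–32.

[6] Kotlarski, I. (1967) On characterizing the gamma and the normal distribution, *Pacific Journal of Mathematics*, 20, 69–76.

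[7] Kurisu, D. and T. Otsu (2022a) On the uniform convergence of deconvolution estimators from repeated measurements, *Econometric Theory*, 38, 172–193.

[8] Kurisu, D. and T. Otsu (2022b) On linearization of nonparametric deconvolution estimators for repeated measurements model, *Journal of Multivariate Analysis*, 189, 104921.

[9] Li, T. and Q. Vuong (1998) Nonparametric estimation of the measurement error model using multiple indicators, *Journal of Multivariate Analysis*, 65, 139–165.
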